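# A Rate-Optimal Pairs Bootstrap for the Lasso at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camponovo (2015) proved that a modified pairs bootstrap estimates the distribution of the Lasso when the number $p$ of covariates is fixed, and left the case $p>n$ open. We construct a cross-fitted pairs bootstrap for that case. It allows sub-Gaussian random covariates and heteroscedasticity of unknown form, and needs no irrepresentable condition. When the $s$ nonzero coefficients are separated from zero, it estimates the probability of every Borel set with expected error of order $\lambda_n\sqrt s/n$. At the usual penalty level it is therefore consistent whenever $s\log(np)=o(n)$, whereas earlier results stop at or below $s=\sqrt n$. A matching lower bound shows that no method has a better rate.

AMS Subject Classification: Primary: 62J07; Secondary: 62G09, 62E17.
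Keywords: Lasso, Pairs Bootstrap, Heteroscedasticity, High Dimensions, Minimax Rate.

## 1 Introduction

### 1.1 Background and Results

Let $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ be independent and identically distributed observations satisfying

$$y_t=x_t'\beta+\epsilon_t,\qquad t=1,\dots,n,$$

and let

$$\hat\beta\in\arg\min_b\ \sum_{t=1}^n(y_t-x_t'b)^2+\lambda_n\sum_{j=1}^p|b_j|$$

be the Lasso estimator. Our aim is to estimate the law of $T=\sqrt n(\hat\beta-\beta)$.

Camponovo (2015, Theorem 2.1) showed that a modified pairs bootstrap reproduces the weak limit of $T$ when $p$ is fixed and $\lambda_n/\sqrt n$ converges. That procedure is centred at the least squares estimator, so it is not defined for $p>n$. Remark 8 of that paper raises the problem of finding a version that is.

We give such a version, $T^*$. Let $s$ be the number of nonzero coefficients, and let $\lambda_n$ be at least a constant multiple of $\sqrt{n\log(np)}$. Under Assumptions 2.1 and 2.2 below, Theorem 4.1 states that

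$$\sup_{B\subset\mathbb R^p\text{ Borel}}E\,\big|P^*(T^*\in B)-P(T\in B)\big|\le C\,\frac{\lambda_n\sqrt s}{n},\tag{1}$$

where $P^*$ is probability given the sample. Theorem 5.1 shows that no estimator improves on this rate. Without sparsity, the bootstrap is consistent for all $\lambda_n=O(\sqrt{n\log n})$ as soon as $p\log n=o(n)$. For fixed $p$, it remains valid under Camponovo's weaker moment conditions (Proposition 2.1).

### 1.2 Contributions to the Literature

For fixed $p$, Knight and Fu (2000) found the limit law of $T$. Valid residual, pairs and perturbation bootstraps are due to Chatterjee and Lahiri (2011), Camponovo (2015), and Das and Lahiri (2019). The closest results we know in growing dimension are the following.

- Zhou and Min (2017), following Zhou (2014), treat homoscedastic errors conditionally on the design, with $s\log p=o(\sqrt n)$.
- Das, Chatterjee and Lahiri (2019) obtain higher-order accuracy for finitely many contrasts, under an irrepresentable condition and with $s$ below $\sqrt n$.
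- Choudhury and Das (2026) treat generalized linear models with fixed design, uniformly over convex sets. They work where the Lasso selects the true model, with $\lambda_n\asymp n^{1/2+\tau}$ and $s=o(n^{(1-4\tau)/3})$.

For a single least squares contrast, Mammen (1993) allows $p$ close to $n$. El Karoui and Purdom (2018) show that standard bootstraps break down when $p/n$ does not vanish.

First, we reach nearly linear sparsity for the Lasso itself. The bound (1) gives consistency in Kolmogorov distance for every prescribed statistic of $T$, such as its Euclidean norm or its largest coordinate. The supremum in (1) is outside the expectation, unlike the convex-set distance of Choudhury and Das (2026), and our proof uses the randomness of the design.

Second, we determine the minimax rate for this loss, without logarithmic gaps.

Third, we expand the law of a penalized estimator in the contribution of one observation. In effective dimension $k$, each order of the expansion costs $k^{1/4}/\sqrt n$, where the pointwise bound gives $\sqrt{k/n}$. This gain is what takes the result past $\sqrt n$.

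Several ingredients are borrowed. Thresholding to recover signs comes from Chatterjee and Lahiri (2011) and Camponovo (2015). Resampling scores with a fixed Hessian goes back to Hu and Kalbfleisch (2000), and Li (2021) uses it for penalized estimators. Products of leave-out residuals appear in Kline, Saggio and Sølvsten (2020) and Jochmans (2022). Matching three moments while keeping a Gaussian component is an idea of Zhilova (2020). Changing variables through the optimality conditions follows Zhou (2014). Lindeberg's replacement method has been applied to regularized regression by Han and Shen (2023), among others.

### 1.3 Outline of the Paper

Section 2 defines the bootstrap, and Section 3 develops the expansion. Section 4 proves the main theorem. Section 5 gives the lower bound, and Section 6 concludes.

## 2 The Cross-Fitted Pairs Bootstrap

### 2.1 Assumptions

Write $|\cdot|$ for the Euclidean norm. Let $S$ be the support of $\beta$, and put

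$$\sigma=\operatorname{sgn}\beta,\quad \ell=\log(np),\quad \mu=\frac{\lambda_n}{2\sqrt n},\quad \hat\Sigma=\frac1n\sum_tx_tx_t',\quad Z=\frac1{\sqrt n}\sum_tx_t\epsilon_t.$$

**Assumption 2.1.** *There is a constant $\kappa\ge4$ such that:*

*(a) $E\exp\{(\theta'x_t)^2/\kappa\}\le2$ and $E(\theta'x_t)^2\ge1/\kappa$ for all unit vectors $\theta$;*

*(b) $E[\epsilon_t\mid x_t]=0$ and $E[\exp(\epsilon_t^2/\kappa)\mid x_t]\le2$;*

*(c) the law of $\epsilon_t$ given $x_t$ is at least $\kappa^{-1}N(0,1/\kappa)$, as a measure.*

The covariates may be discrete and have dependent coordinates. The variance and skewness of the error may depend on $x_t$. Condition (c) supplies the smoothness used to handle arbitrary Borel sets. For large enough $\kappa$, it holds for heteroscedastic normal errors with variances bounded away from zero and infinity, and for sub-Gaussian errors with an independent normal summand.

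**Assumption 2.2.** *We have $n\ge4$ and $\ell\le n^{1/3}$. For a constant $K$, one of two cases holds:*

*(sparse) $s\ge1$ and $\mu\ge K\sqrt\ell$, in which case $d=s$;*

*(dense) $\mu\ge0$ is arbitrary, in which case $d=p$.*

*With $R^2=d(\mu^2+\ell)$ and $r_n=R/\sqrt n$, the threshold $a_n$ satisfies*

$$Kr_n\le a_n\le\tfrac12\min_{j\in S}|\beta_j|.$$

In the sparse case $r_n\asymp\lambda_n\sqrt s/n$. Some separation from zero is unavoidable, even for fixed $p$ (Pötscher and Leeb, 2009).

### 2.2 The Procedure

Split the observations into four folds $I_1,\dots,I_4$ whose sizes differ by at most one. Step 1 is carried out once, and Steps 2–4 in each replication.

*Step 1.* Let $\hat\sigma_j=\operatorname{sgn}(\hat\beta_j)\mathbb I(|\hat\beta_j|>a_n)$, and let $\hat S$ be the support of $\hat\sigma$. In the dense case let $\hat M=\{1,\dots,p\}$. In the sparse case let

$$\hat M=\Big\{j:\Big|\sum_tx_{t,j}(y_t-x_t'\hat\beta)\Big|\ge\lambda_n/4\Big\}.$$

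*Step 2.* Draw independent standard normal vectors $G_1,\dots,G_4$, and form four pilot estimators supported on $\hat S$:

$$\tilde\beta_a=\Big(\sum_{t\in I_a}x_{t,\hat S}x_{t,\hat S}'\Big)^{-1}\Big(\sum_{t\in I_a}x_{t,\hat S}\,y_t+\sqrt n\,G_a\Big).$$

Let $e_{t1},e_{t2},e_{t3}$ be the residuals of observation $t$ under the three pilots that do not use it. Using the real cube root, put

$$v_t=\tfrac13(e_{t1}e_{t2}+e_{t1}e_{t3}+e_{t2}e_{t3}),\qquad e_t=(e_{t1}e_{t2}e_{t3})^{1/3}.$$

*Step 3.* Draw a Poisson$(n/8)$ number of pairs from the sample with replacement. Let $N_t$ count the copies of pair $t$, and put $W_t=2(N_t-1/8)$. Set

$$Z^*=\frac1{\sqrt n}\sum_tW_te_tx_{t,\hat M}+\xi^*,\qquad \Gamma^*=\frac1n\sum_t\big(v_t-\tfrac12e_t^2\big)x_{t,\hat M}x_{t,\hat M}'.$$

Here $\xi^*$ is conditionally centred normal, with covariance the positive part of the matrix $\Gamma^*$.

*Step 4.* Let $T^*$ minimize, over vectors supported on $\hat M$,

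$$\tfrac12u'\hat\Sigma u-u'Z^*+g_{\hat\sigma}(u),\qquad g_\sigma(u)=\mu\sum_j\big[\sigma_ju_j+|u_j|\mathbb I(\sigma_j=0)\big].$$

Set $T^*=0$ if one of the Gram matrices on $\hat S$ or $\hat M$ is singular.

The weights are independent, with $EW_t=0$, $EW_t^2=1/2$ and $EW_t^3=1$. Observation $t$ therefore contributes second moment $v_t$ and third moment $e_t^3$. Both are affine in each pilot separately, so neither contains a squared pilot error.

For every $\eta>0$ there is a constant $C_\eta$ such that

$$|e_t^2-\epsilon_t^2|+|v_t-\epsilon_t^2|\le\eta\epsilon_t^2+C_\eta\max_i(e_{ti}-\epsilon_t)^2.\tag{2}$$

This follows by compactness: the left side is continuous and homogeneous of degree two in $(\epsilon_t,e_{t1},e_{t2},e_{t3})$, and vanishes when the four arguments agree.

**Proposition 2.1.** *In place of Assumptions 2.1 and 2.2, let $p$ and the law of $(x_t,y_t)$ be fixed, with finite fourth moments, $Ex_t\epsilon_t=0$ and $Ex_tx_t'$ positive definite. Suppose that $\mu$ converges, $a_n\to0$ and $\sqrt n\,a_n\to\infty$, and take $\hat M=\{1,\dots,p\}$. Then the conditional law of $T^*$ converges weakly, in probability, to the limit law of $T$.*

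*Proof.* Let $\Omega=E\epsilon_t^2x_tx_t'$. By Camponovo (2015, Lemma 2.1), $T$ converges in law to the minimizer in Step 4 with $(\hat\Sigma,Z^*,\hat\sigma,\mu)$ replaced by $(Ex_tx_t',N(0,\Omega),\sigma,\lim\mu)$. Hence $P(\hat\sigma=\sigma)\to1$, and the pilots are consistent. By (2), in probability,

$$n^{-1}\textstyle\sum_te_t^2x_tx_t'\to\Omega,\qquad\Gamma^*\to\Omega/2,\qquad\max_te_t^2|x_t|^2/n\to0.$$

Lindeberg's theorem shows that $Z^*$ is conditionally asymptotically $N(0,\Omega)$. The claim follows because the minimizer is continuous in $(\hat\Sigma,Z^*,\mu)$. □

## 3 The Effect of a Single Observation

From now on $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences. "Sub-Gaussian" means that the $\psi_2$ norm is at most such a constant. We write $X=O_q(b)$ if the $L^q$ norm $\|X\|_q$ is at most $Cb$, and $\|\cdot\|$ for the Hilbert–Schmidt norm. Bernstein's inequality, net arguments and Gaussian concentration are used as in Vershynin (2018).

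The main theorem is trivial unless $r_n$ is below a small constant, so we assume this in Sections 3 and 4. In particular, $n$ is large. We work in dimension at most $Cd$, with a sub-Gaussian vector $x$. Choose $k=C(d+\log n)$ larger than the dimension and such that $P(|x|^2>k)\le n^{-20}$. Put

$$\alpha=k^{1/4}/\sqrt n.$$

Then $k\le CR^2$ and $n^{-1/2}\le\alpha\le n^{-1/4}$. Both $R\sqrt k/n$ and $k\log n/n$ are as small as we wish.

Let $g$ be convex and $CR$-Lipschitz. Let $\varphi$ be a Borel function with $|\varphi|\le1$ that vanishes for $|u|>CR$. With $\xi\sim N(0,\Gamma)$, define

$$F(A,y)=\arg\min_u\{\tfrac12u'Au-u'y+g(u)\},\qquad H(A,z,\Gamma)=E_\xi\,\varphi(F(A,z+\xi)).$$

Set $H=0$ unless $A$ and $\Gamma$ are positive definite. Call $(A,z,\Gamma)$ *regular* if $|z|\le CR$ and the eigenvalues of $A$ and $\Gamma$ lie in $[c,C]$.

In this section the triple is fixed and regular. Put $u=F(A,z+\xi)$. The map $\xi\mapsto u$ is monotone and $C$-Lipschitz, and we denote its Jacobian by $J$. Since $z+\xi-Au\in\partial g(u)$, a bound of order $R$ on either $|u|$ or $|\xi|$ implies one on the other. Define

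$$\Theta_x(\tau)=\exp\big(\tau x'\Gamma^{-1}\xi-\tfrac12\tau^2x'\Gamma^{-1}x\big),\qquad L_x(\tau)=\Big(1+\frac{x'Jx}n\Big)\Theta_x\Big(\tau-\frac{x'u}n\Big).$$

**Lemma 3.1.** *(a) For fixed $x$ and $\tau$,*

$$H(A+xx'/n,\,z+\tau x,\,\Gamma)=E_\xi[\varphi(u)L_x(\tau)].$$

*(b) Let $\zeta$ be a sub-Gaussian scalar, possibly dependent on $x$. Then $L_x(\zeta/\sqrt n)=O_4(1)$ for almost every fixed $\xi$ with $|u|\le CR$, and*

$$H(A+xx'/n,\,z+\zeta x/\sqrt n,\,\Gamma)-H(A,z,\Gamma)=O_4\big(\|\zeta\|_{\psi_2}/\sqrt n+R/n\big).$$

*Proof.* (a) Put $\tilde\xi=\xi-x(\tau-x'u/n)$. The optimality condition shows that $u=F(A+xx'/n,z+\tau x+\tilde\xi)$. Conversely, any $\tilde\xi$ determines $u$ by this formula, and then determines $\xi$. So $\xi\mapsto\tilde\xi$ is a Lipschitz bijection, with Jacobian determinant $1+x'Jx/n\ge1$. The ratio of the $N(0,\Gamma)$ densities at $\tilde\xi$ and $\xi$ is $\Theta_x(\tau-x'u/n)$. A change of variables gives the claim.

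(b) Put $\rho=\zeta/\sqrt n-x'u/n$ and $b=\|\zeta\|_{\psi_2}/\sqrt n+R/n\le C/\sqrt n$. Fix $\xi$ with $|\xi|\le CR$. Then $\rho$ and $x'\Gamma^{-1}\xi$ have $\psi_2$ norms at most $Cb$ and $CR$. Their product has sub-exponential norm at most $Cr_n$, so

$$\sup_{|\tau|\le|\rho|}\Theta_x(\tau)\le\exp|\rho\,x'\Gamma^{-1}\xi|=O_8(1).\tag{3}$$

This proves the first claim.

For a vector field $V(\xi)$, put $\delta V=V'\Gamma^{-1}\xi-\operatorname{div}V$. If $V$ is Lipschitz with compact support, the second-order Stein identity (Bellec and Zhang, 2021, after a linear change of variables) states that

$$E(\delta V)^2=E\,V'\Gamma^{-1}V+E\operatorname{tr}\{(\nabla V)^2\}.\tag{4}$$

Differentiating in $\xi$ gives

$$\delta\Big(x\int_0^\rho\Theta_x(\tau)d\tau\Big)=\Theta_x(\rho)-1+\Theta_x(\rho)\frac{x'Jx}n=L_x(\zeta/\sqrt n)-1.$$

Let $f(x,\zeta)$ be bounded, with bounded support and $\|f\|_{4/3}\le1$. Put $V=E_{x,\zeta}[fx\int_0^\rho\Theta_x(\tau)d\tau]$, so that

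$$\nabla V=E_{x,\zeta}\Big[f\,xx'\Big(\Gamma^{-1}\int_0^\rho\tau\Theta_x(\tau)d\tau-\Theta_x(\rho)\frac Jn\Big)\Big].$$

Test these expressions against unit vectors, and use (3) and Hölder's inequality. For $|\xi|\le CR$ this gives $|V|\le Cb$ and $\|\nabla V\|_{\rm op}\le C/n$. Hence $\|\nabla V\|\le C\sqrt k/n\le Cb$.

Take a 1-Lipschitz cutoff $0\le\chi\le1$ that is supported in a ball of radius $CR$ and equals one near $\{\xi:\varphi(u)\ne0\}$. By (a), the expectation of $f$ times the difference in (b) equals $E_\xi[\varphi(u)\delta(\chi V)]$. By (4), its absolute value is at most $Cb$. The second claim follows by duality. □

The next lemma produces the exponent $1/4$.

**Lemma 3.2.** *Let $\mathsf N$ and $\mathsf V$ be random tensors, possibly dependent, whose orders sum to $l$. Suppose that $\|\mathsf V\|\le1$ and $E\langle\mathsf N,f\rangle^2\le\|f\|^2$ for every fixed tensor $f$. Then, with $0^0=1$,*

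$$\big\|\mathbb I(|x|^2\le k)\,\langle E[\mathsf N\otimes\mathsf V],x^{\otimes l}\rangle\big\|_8\le(Clk)^{l/4}.$$

*Proof.* Each entry $\mathsf V_i$ satisfies $\|E\mathsf N\mathsf V_i\|^2\le E\mathsf V_i^2$, by the Cauchy–Schwarz inequality. So $f=E[\mathsf N\otimes\mathsf V]$ has norm at most one. For $l\ge1$, replace $x$ by $x\mathbb I(|x|^2\le k)$ and let $\tilde x$ be an independent copy. Then

$$E\langle f,x^{\otimes l}\rangle^8\le\|Ex^{\otimes8l}\|=\{E(x'\tilde x)^{8l}\}^{1/2}\le(Clk)^{2l},$$

where the last step conditions on $\tilde x$. □

The Hermite expansion reads $\Theta_x(\tau)=\sum_m\tau^m\langle h_m,x^{\otimes m}\rangle/\sqrt{m!}$, where the tensors $h_m=h_m(\xi)$ satisfy $E\langle h_m,f\rangle^2\le C^m\|f\|^2$. Therefore $L_x(\tau)=\sum_r\tau^rL_{x,r}$, where, with $l=2j+r+2i$,

$$L_{x,r}=\sum_{j\ge0}\sum_{i=0}^1\frac{\binom{j+r}{j}}{\sqrt{(j+r)!}}\Big\langle h_{j+r}\otimes(-u/n)^{\otimes j}\otimes(J/n)^{\otimes i},\ x^{\otimes l}\Big\rangle.\tag{5}$$

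These series converge uniformly for bounded $x$, $\xi$ and $\tau$, so they may be integrated termwise below. Put

$$D_r=D_r(x)=\mathbb I(|x|^2\le k)\,E_\xi[\varphi(u)L_{x,r}].$$

**Lemma 3.3.** *(a) For all $r\ge0$, $\|D_r\|_8\le C^{r+1}k^{r/4}$.*

*(b) Let $\zeta,\omega=O_{32}(1)$ be scalars, possibly dependent on $x$, with $P(|\zeta|>\log^2n\text{ or }|\omega|>C\log n)\le Cn^{-20}$. Then*

$$H\Big(A+\frac{xx'}n,\ z+\frac{\zeta x}{\sqrt n},\ \Gamma+\frac{\omega xx'}n\Big)=D_0+\frac{D_1\zeta}{\sqrt n}+\frac{D_2(\zeta^2+\omega)}n+\frac{D_3(\zeta^3+3\zeta\omega)}{n^{3/2}}+O_4(\alpha^4).$$

*Proof.* (a) Apply Lemma 3.2 to each term of (5). Up to scaling, $\mathsf N$ is $h_{j+r}$, and $\mathsf V$ contains $\varphi(u)$ and the remaining factors. This gives

$$\|D_r\|_8\le\sum_{j,i}\frac{\binom{j+r}j}{\sqrt{(j+r)!}}\Big(\frac{CR}n\Big)^j\Big(\frac{C\sqrt k}n\Big)^i(Clk)^{l/4}\le C^{r+1}k^{r/4}.\tag{6}$$

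For the second inequality, note that $l\le2(j+r)+2$ implies $l^{l/4}\le C^{j+r+1}\sqrt{(j+r)!}$. Each summand is thus at most $C^{r+1}k^{r/4}(CR\sqrt k/n)^j(k/n)^i$.

(b) Let $|x|^2\le k$. By Lemma 3.1(a), $D_r$ is the $r$th Taylor coefficient of $\tau\mapsto H(A+xx'/n,z+\tau x,\Gamma)$. Hence

$$D_r=\frac{E_\xi[\varphi(F(A+xx'/n,z+\xi))\langle h_r,x^{\otimes r}\rangle]}{\sqrt{r!}},\qquad |D_r|\le\frac{(Ck)^{r/2}}{\sqrt{r!}}.\tag{7}$$

Suppose also that $|\zeta|\le\log^2n$ and $|\omega|\le C\log n$. Then $|\omega|x'\Gamma^{-1}x/n<1$. So the density of $N(\zeta x/\sqrt n,\Gamma+\omega xx'/n)$ relative to $N(0,\Gamma)$ is square integrable. Its Hermite expansion shows that the left side in (b) equals

$$\sum_{r\ge0}n^{-r/2}D_rm_r,\qquad m_r=E_\gamma(\zeta+\sqrt\omega\,\gamma)^r.$$

Here $\gamma\sim N(0,1)$, and $m_r$ is a polynomial in $(\zeta,\omega)$, so negative $\omega$ is allowed.

The terms with $r\le3$ are those displayed in (b). The term with $r=4$ is $O_4(\alpha^4)$ by (a). For $r\ge5$, use

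$$|m_r|\le(2\log^2n)^r+(C\log n)^{r/2}\sqrt{r!}.$$

For $r\le\log^2n$, the second summand is at most $(C\log^2n)^r$. For larger $r$, combine that summand with (7). Applying (a) to everything else bounds the $L^4$ norm of the tail by

$$C\sum_{r\ge5}(C\alpha\log^2n)^r+\sum_{r>\log^2n}(Ck\log n/n)^{r/2}\le C\alpha^4.$$

The excluded event has probability at most $Cn^{-20}$. Since $|H|\le1$ and $n^{-r/2}|D_r|\le1$, it contributes $O_4(n^{-20/8})$, which is $O_4(\alpha^4)$. □

## 4 Validity of the Cross-Fitted Pairs Bootstrap

We first treat a deterministic set of covariates, and then reduce the general problem to that case. Assumptions 2.1 and 2.2 hold throughout, with $K$ large.

### 4.1 A Fixed Set of Covariates

Fix $M\supset S$ with $|M|\le Cd$, restrict all vectors to $M$, and take $g=g_\sigma$. Let $T_M=F(\hat\Sigma,Z)$. Let $T_M^*$ be the bootstrap statistic computed with $(\sigma,S,M)$ in place of $(\hat\sigma,\hat S,\hat M)$. Its scaled pilot errors are

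$$U_a=\sqrt n(\tilde\beta_a-\beta)_S=A_a^{-1}(z_a+G_a),\qquad A_a=\frac1n\sum_{t\in I_a}x_{t,S}x_{t,S}',\qquad z_a=\frac1{\sqrt n}\sum_{t\in I_a}x_{t,S}\epsilon_t.$$

Each pilot is thus an instance of Section 3, with $g=0$ and triple $(A_a,z_a,I)$.

We attach to each observation a pair $(\zeta_t,\omega_t)$ of one of three types.

- *Type 0.* By Assumption 2.1(c), we may write $\epsilon_t=\zeta_t+\sqrt{\omega_t}\gamma_t$, where $\gamma_t$ is standard normal and independent of $(x_t,\zeta_t,\omega_t)$. Given $x_t$, the pair equals $(0,1/\kappa)$ with probability $1/\kappa$. Otherwise $\omega_t=0$ and $\zeta_t$ is centred and sub-Gaussian.
- *Type 1.* $(\zeta_t,\omega_t)=(W_t\epsilon_t,\ \epsilon_t^2/2)$.
- *Type 2.* $(\zeta_t,\omega_t)=(W_te_t,\ v_t-e_t^2/2)$.

An assignment of types determines the triple

$$\Big(\frac1n\sum_tx_tx_t',\quad\frac1{\sqrt n}\sum_t\zeta_tx_t,\quad\frac1n\sum_t\omega_tx_tx_t'\Big).\tag{8}$$

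Type 0 describes $T_M$, and type 2 describes $T_M^*$. Type 1 describes a bootstrap that knows the errors.

**Lemma 4.1.** *Fix an assignment that uses only types 0 and 1, or only types 1 and 2. Delete at most one observation, both from (8) and from the pilots. With probability at least $1-Cn^{-20}$, the triple (8) and the four pilot triples are regular, and $\max_a|U_a|\le C\sqrt k$.*

*Proof.* Let each weight $\varpi_t$ be $1$, $\epsilon_t^2/2$ or the type 0 variable $\omega_t$. Its mean given $x_t$ lies in $[c,C]$. Truncating the weights at $C\log n$ changes none of them, except with probability $n^{-20}$. For a unit vector $\theta$, the truncated variables $\varpi_t(\theta'x_t)^2$ satisfy Bernstein's moment condition with variance $C$ and scale $C\log n$. A net argument puts $n^{-1}\sum\varpi_tx_tx_t'$ within $C(\sqrt{k/n}+k\log n/n)$ of its mean in operator norm. The same holds on each fold. This handles all the matrices that do not involve type 2.

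Given such covariates, $z_a$ is a sub-Gaussian vector. So $|z_a|$ and $|U_a|$ are at most $C\sqrt k$. Each $x_t$ is independent of the pilots from the other folds, and therefore

$$\max_{t,i}(e_{ti}-\epsilon_t)^2\le Ck\log n/n.$$

By (2), type 2 then satisfies $|\omega_t-\epsilon_t^2/2|\le\epsilon_t^2/4+Ck\log n/n$. This handles the remaining matrices.

Finally, take one coordinate of the vector in (8). Its type 0 part is sub-Gaussian given the covariates. Given the data and pilots, the rest has the form $\sum c_tW_t$, with $\sum c_t^2\le C$ and $\max|c_t|\le C\log n/\sqrt n$. By Bernstein's inequality, all coordinates are at most $C\sqrt{\log n}$ with the required probability. So the vector has norm at most $CR$. □

**Lemma 4.2.** *For every Borel $\varphi:\mathbb R^M\to[0,1]$,*

$$E|E^*\varphi(T_M^*)-E\varphi(T_M)|\le Cr_n.$$

*Proof.* By Lemma 4.1, both statistics have norm at most $CR$, except with probability $Cn^{-20}$. So we may assume that $\varphi$ vanishes outside that ball. Let $Q^\circ$ be the average over the weights of $H$ at the triple (8), with every observation of type 1. We bound the bias of $Q^\circ$, its variance, and its distance from $E^*\varphi(T_M^*)$.

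*Step 1: bias.* Change the observations from type 0 to type 1, one at a time. At each change, condition on the other observations and apply Lemmas 4.1 and 3.3(b). For both types, the means of $\zeta$, $\zeta^2+\omega$ and $\zeta^3+3\zeta\omega$ given $x$ are $0$, $E[\epsilon^2\mid x]$ and $E[\epsilon^3\mid x]$. Only the remainders differ, so

$$|EQ^\circ-E\varphi(T_M)|\le Cn\alpha^4\le Cr_n^2.$$

*Step 2: variance.* Add one observation to a regular triple $(A,z,\Gamma)$, and let $H^+$ be the resulting value of $H$ averaged over that observation's weight. Suppose it has type 2, with fixed scaled pilot errors of norm at most $CR$. Its three residuals are then sub-Gaussian. Lemma 3.3, followed by Lemma 3.1(b) with $\zeta=0$, gives

$$H^+=D_0+\frac{D_2v}n+\frac{D_3e^3}{n^{3/2}}+O_4(\alpha^4)=H(A,z,\Gamma)+O_4(R/n).\tag{9}$$

For type 1, the same holds with $(v,e)=(\epsilon^2,\epsilon)$.

The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_tE(f-f_t)^2$ whenever $f_t$ does not depend on observation $t$. Taking $f_t$ to be $Q^\circ$ with that observation deleted, we get $\operatorname{Var}Q^\circ\le CR^2/n=Cr_n^2$.

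*Step 3: estimated residuals.* For $0\le t\le n$, give type 2 to the first $t$ observations and type 1 to the rest. Let $q_t(\mathbf u)$ be the resulting average of $H$ over the weights when $U=(U_1,\dots,U_4)$ is set equal to $\mathbf u$, multiplied by $\mathbb I(\max_a|\mathbf u_a|\le CR)$. Put

$$Q_t=E_Gq_t(U),\qquad \Delta_t=Q_t-Q_{t-1},\qquad Y=Q_n-Q_0,$$

with $Q_t=0$ if a pilot is undefined. By Lemma 4.1, $Q_0$ and $Q_n$ are within $Cn^{-20}$ of $Q^\circ$ and $E^*\varphi(T_M^*)$ in $L^1$. Since $EY^2=\sum_tE[Y\Delta_t]$, it suffices to prove

$$|E[Y\Delta_t]|\le CR^2/n^2.\tag{10}$$

Fix $t\in I_a$, and drop the index $t$ from $x,\epsilon,e,v$. A superscript $-$ means that observation $t$ has been deleted. Let $\mathcal F$ be generated by the other observations, their weights, and $G_1,\dots,G_4$. Let $\mathcal R\in\mathcal F$ be the event of Lemma 4.1 for the reduced sample.

Whenever $(A_a^-,z_a^-,I)$ is regular, Lemma 3.1(a) applied to pilot $a$ gives

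$$E_Gq(U)=E_G[q(U^-)\Lambda],\qquad\Lambda=\tilde L_x(\epsilon/\sqrt n),\qquad q\in\{q_0,\dots,q_n\}.$$

Here $\tilde L$ is the function $L$ of that pilot, formed from $x_S$, $U_a^-$ and $G_a$. By Lemma 3.1(b), $E[\Lambda^4\mid\mathcal F]\le C$ if also $|U_a^-|\le CR$. Thus a term that is conditionally $O_4(b)$ on $\mathcal R$ becomes $O_2(b)$ after multiplication by $\Lambda$. The irregular events contribute $O_2(n^{-10})$.

For $q\in\{q_0,q_n\}$, the change caused by observation $t$ is, up to these events,

$$E_G[(q-q^-)(U^-)\Lambda]+E_G[q^-(U)-q^-(U^-)].$$

The first term is $O_2(R/n)$ by (9). The second is $O_2(n^{-1/2})$ by Lemma 3.1(b) for pilot $a$. Hence

$$Y-Y^-=O_2(n^{-1/2}).\tag{11}$$

The functions $q_t$ and $q_{t-1}$ have the same reduced triple. So (9) gives

$$\Delta_t=E_{G,W}\Big[\mathbb I_{\mathcal R}\,\Lambda\Big\{\frac{D_2(v-\epsilon^2)}n+\frac{D_3(e^3-\epsilon^3)}{n^{3/2}}\Big\}\Big]+O_2(\alpha^4).\tag{12}$$

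The factor that multiplies $n^{-r/2}D_r$, for $r=2,3$, is a fixed linear combination of the monomials

$$\epsilon^{r-|\mathcal B|}\prod_{b\in\mathcal B}\frac{x_S'U_b}{\sqrt n},\tag{13}$$

where $\mathcal B$ is a nonempty set of at most $r$ folds other than $a$. Each monomial is conditionally $O_8(R/\sqrt n)$ on $\mathcal R$. Hence $\Delta_t=O_2(\alpha^2R/\sqrt n)$, and (11) yields

$$|E[(Y-Y^-)\Delta_t]|\le CR^2/n^2.$$

It remains to show that $|E[Y^-\Delta_t]|\le C\alpha^4$. We may insert $\mathbb I(|\epsilon|\le\log n)$ in (12) at a cost of $Cn^{-10}$. Expand $\Lambda=\sum_m(\epsilon/\sqrt n)^m\tilde L_{x,m}$. The monomial (13) then contributes

$$\sum_{m\ge0}n^{-(r+|\mathcal B|+m)/2}\,E\big[\epsilon^{r-|\mathcal B|+m}\,\mathbb I(|\epsilon|\le\log n)\,P_m(x)\big],\tag{14}$$

where, with $x$ held fixed,

$$P_m(x)=\mathbb I(|x|^2\le k)\,E\Big[Y^-\mathbb I_{\mathcal R}\,\varphi(u)\,L_{x,r}\,\tilde L_{x,m}\prod_{b\in\mathcal B}x_S'U_b\Big].$$

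Expand both $L_{x,r}$ and $\tilde L_{x,m}$ by (5), padding tensors on $S$ with zeros. In each product of terms, take

$$\mathsf N=\mathbb I_{\mathcal R}\ h_{m_1}(\xi)\otimes\tilde h_{m_2}(G_a)\otimes\bigotimes_{b\in\mathcal B}U_b.$$

We claim that $E\langle\mathsf N,f\rangle^2\le C^{m_1+m_2+1}\|f\|^2$. First integrate $\xi$ given $\mathcal F$. Then bound $\mathbb I_{\mathcal R}$ by $\prod_{b\in\mathcal B}\mathbb I(A_b\succeq cI)$. The remaining factors are independent, because the folds are distinct. For a unit vector $\theta$, Assumption 2.1(b) gives

$$E[(\theta'U_b)^2\mid\text{covariates}]\le\theta'(CA_b^{-1}+A_b^{-2})\theta\le C\quad\text{on }\{A_b\succeq cI\}.$$

This proves the claim.

Apply Lemma 3.2, with all other factors placed in $\mathsf V$; recall that $|Y^-|\le1$. If the two terms have degrees $l_1$ and $l_2$ in $x$, the total degree $l=l_1+l_2+|\mathcal B|$ satisfies $l^l\le C^ll_1^{l_1}l_2^{l_2}$. The resulting bound is therefore $Ck^{|\mathcal B|/4}$ times a product of two sums of the form (6). That is,

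$$\|P_m(x)\|_8\le C^{m+1}k^{(r+|\mathcal B|+m)/4}.$$

The $m$th term of (14) is thus at most $C^{m+1}\alpha^{r+|\mathcal B|+m}(\log n)^{\max(m-1,0)}$. Since $r+|\mathcal B|\ge3$, the terms with $m\ge1$ sum to at most $C\alpha^4$. The term with $m=0$ obeys the same bound unless $r=2$ and $|\mathcal B|=1$. In that case it is linear in $\epsilon$, and $|E[\epsilon\mathbb I(|\epsilon|\le\log n)\mid x]|\le Cn^{-10}$. This proves (10). □

### 4.2 Reduction to a Fixed Set of Covariates

This subsection concerns the sparse case. The Lasso may select many inactive covariates, and the selected set is random. We show that it lies in a deterministic set of size $Cs$ with high probability. For $\nu\ge\mu$, define on $\mathbb R^p$

$$\Xi_\nu(u)=\tfrac12u'\hat\Sigma u-u'Z+\mu\sum_{j\in S}\sigma_ju_j+\nu\sum_{j\notin S}|u_j|.$$

**Lemma 4.3.** *Fix $\nu\ge\mu$ and $M\supset S$ with $|M|\le Cs$. Let $\hat u$ minimize $\Xi_\nu$ among vectors supported on $M$, and put $w=Z-\hat\Sigma\hat u$. There is a deterministic $\bar w\in\mathbb R^p$ such that*

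$$P(|w-\bar w|_\infty>C\sqrt\ell)\le Cn^{-10}.$$

*Proof.* Fix $j$ and work on the coordinates $M\cup\{j\}$. Let $g$ be the penalty in $\Xi_\nu$ for vectors supported on $M$, and $+\infty$ otherwise. If $A$ has eigenvalues in $[c,C]$, then $F(A,\cdot)$ is still monotone and $C$-Lipschitz. Also $|F(A,y)|\le C(|y|+R)$, because $g(0)=0$ and $g(u)\ge-R|u|$. Let $\psi(A,y)$ be coordinate $j$ of $y-AF(A,y)$, clipped to $[-n,n]$, and let it be zero for singular $A$.

Call an event *rare* if its probability is at most $C(np)^{-20}$. Give every observation type 0. Since $\ell(s+\ell)/n$ is small, the proof of Lemma 4.1 applies with $\ell$ in place of $\log n$. So outside a rare event, (8) is regular and $w_j=\psi(\hat\Sigma,Z)$. Regularity also holds with one observation deleted.

Let $f$ be the average of $\psi(\hat\Sigma,Z)$ over $\gamma_1,\dots,\gamma_n$. Gaussian concentration gives $|w_j-f|\le C\sqrt\ell$ outside a rare event. We next show that $f$ concentrates.

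Let $(A,z,\Gamma)$ be the triple without observation $t$, and suppose it is regular. Write $(x,\epsilon)=(x_t,\epsilon_t)$ and $u=F(A,z+\xi)$. After the observation is added, the solution is $u^+=F(A,z+\xi+\rho x)$, where $\rho=\epsilon/\sqrt n-x'u^+/n$. By monotonicity $\rho\,x'(u^+-u)\ge0$, so $|\rho|\le|\epsilon/\sqrt n-x'u/n|$. The change in $f$ is

$$\delta_t=E_{\gamma_t,\xi}[\psi(A,z+\xi+\rho x)-\psi(A,z+\xi)].$$

Put $\tau_0=(1+|\epsilon|+|x'E_\xi u|/\sqrt n)/\sqrt n$. Since $|E_\xi u|\le CR$, the variable $\sqrt n\,\tau_0$ is sub-Gaussian given the other observations. Outside a rare event,

$$|x|\le C\sqrt{s+\ell},\qquad \tau_0\le C\sqrt{\ell/n},\qquad|x'(u-E_\xi u)|\le C|x|\sqrt\ell\le\sqrt n.$$

These imply $|\rho|\le\tau_0$ and $\tau_0|x|\le1$.

Write $\delta_t=\delta_t'+\delta_t''$, where $\delta_t'$ restricts the average to the event that these two inequalities hold and the triple is regular. Then $E|\delta_t''|\le Cn(np)^{-20}$. A Gaussian shift and the Cauchy–Schwarz inequality give

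$$|\delta_t'|\le E_{\gamma_t}\Big[\mathbb I(\tau_0|x|\le1)\int_{-\tau_0}^{\tau_0}E_\xi\big\{|x'\nabla\psi(A,z+\xi)|\,\Theta_x(\tau)\big\}d\tau\Big]\le C\,E_{\gamma_t}[\tau_0]\,(x'\Pi x)^{1/2},$$

where $\Pi=E_\xi\nabla\psi\nabla\psi'$. This matrix has trace at most $C$ and does not depend on observation $t$. So $(x'\Pi x)^{1/2}$ is conditionally sub-Gaussian. Given the other observations, $\delta_t'$ therefore has sub-exponential norm at most $C/\sqrt n$.

Let $E_t$ integrate out observation $t$. The martingale decomposition of $f$ is

$$f-Ef=\sum_tE[\delta_t-E_t\delta_t\mid(x_i,\zeta_i,\omega_i),\ i\le t].$$

By Jensen's inequality, each increment arising from $\delta_t'$ has conditional moment generating function at most $\exp(C\ell/n)$ at $\pm\sqrt\ell$. The sum of these increments is thus at most $C\sqrt\ell$ in absolute value outside a rare event. By Markov's inequality, the sum arising from the $\delta_t''$ exceeds one in absolute value with probability at most $C(np)^{-18}$. Take $\bar w_j=Ef$ and apply a union bound over $j$. □

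**Lemma 4.4.** *There are deterministic sets $S\subset M_0\subset M$, with $|M|\le Cs$, such that with probability at least $1-C/n$,*

$$\hat\sigma=\sigma,\qquad T=T_M,\qquad\operatorname{supp}T\subset M_0\subset\hat M\subset M.$$

*Proof.* We begin with standard bounds in the manner of Bickel, Ritov and Tsybakov (2009). Let $\mathcal E$ be the event that $|Z|_\infty\le\mu/16$ and, for all $u$,

$$c|u|^2-C\tfrac\ell n|u|_1^2\le u'\hat\Sigma u\le C|u|^2+C\tfrac\ell n|u|_1^2.\tag{15}$$

Then $P(\mathcal E)\ge1-Cn^{-10}$. To obtain (15), a net argument makes the bilinear form $\hat\Sigma-E\hat\Sigma$ uniformly small on unit vectors with $m=\lfloor cn/\ell\rfloor$ nonzero entries. A general $u$ splits into blocks of size $m$, in decreasing order of magnitude, whose norms sum to at most $|u|+|u|_1/\sqrt m$.

Work on $\mathcal E$. If $\Xi_\nu(u)\le0$, then

$$u'\hat\Sigma u+\mu|u_{S^c}|_1\le3\mu|u_S|_1.$$

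So $|u|_1\le4\sqrt s|u|$, and (15) gives $|u|^2+u'\hat\Sigma u\le C\mu^2s$. In particular, a minimizer $u(\nu)$ exists. The vector $w(\nu)=Z-\hat\Sigma u(\nu)$ is the same for all minimizers. It equals $\mu\sigma_j$ on $S$, and has modulus $\nu$ on the rest of the support.

Let $D$ be a set of at most $n/\ell$ indices with $|w_j(\nu)|\ge\mu/8$. By (15),

$$|D|\mu^2/256\le|(\hat\Sigma u(\nu))_D|^2\le C\,u(\nu)'\hat\Sigma u(\nu)\le C\mu^2s.$$

As $s\ell/n$ is small, it follows for a constant $C_1$ that

$$\#\{j:|w_j(\nu)|\ge\mu/8\}\le C_1s.\tag{16}$$

The minimizer is now unique by (15). For $\Delta=u(\nu)-u(\nu')$, monotonicity of subgradients gives $\Delta'\hat\Sigma\Delta\le|\nu-\nu'||\Delta|_1$. Together with (15) and (16), this yields

$$|w(\nu)-w(\nu')|_\infty\le C\sqrt s\,|\nu-\nu'|.$$

We now lower $\nu$ gradually. Since $|w(\nu)|_\infty\le C\mu\sqrt s$, the minimizer is supported on $S$ at some deterministic $\nu_0\le C\mu\sqrt s$. Choose a deterministic grid $\nu_0>\dots>\nu_N=\mu$, with $N\le Cs\le n$, along which $w$ changes by at most $\mu/16$ per step on $\mathcal E$.

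Suppose that, except with probability $C(i+1)n^{-10}$, the event $\mathcal E$ holds and $u(\nu_i)$ is supported on a deterministic superset of $S$ of size at most $C_1s$. This is true for $i=0$. Lemma 4.3 then provides a deterministic $\bar w$ with

$$|w(\nu_i)-\bar w|_\infty\le\mu/16,\tag{17}$$

at an additional cost of $Cn^{-10}$ in probability. The set $\{j:|\bar w_j|\ge\mu/2\}$ contains $S$ and has size at most $C_1s$, because $\mathcal E$ and (17) hold together with positive probability. Outside this set $|w_j(\nu_{i+1})|<\mu$, so it contains the support of $u(\nu_{i+1})$. This completes the induction.

Thus (17) holds at $\nu_N=\mu$ with probability at least $1-C/n$. For the corresponding $\bar w$, put

$$M_0=\{j:|\bar w_j|\ge3\mu/4\},\qquad M=\{j:|\bar w_j|\ge\mu/4\}.$$

Since $|u(\mu)|\le CR<\sqrt n\,a_n$, the vector $\beta+u(\mu)/\sqrt n$ has the signs of $\beta$ on $S$. Near $u(\mu)$, the Lasso criterion at $\beta+u/\sqrt n$ therefore equals $2\Xi_\mu(u)$ plus a constant. By convexity $T=u(\mu)$, and so $\hat\sigma=\sigma$. Finally, $\hat M=\{j:|w_j(\mu)|\ge\mu/2\}$. The inclusions and the bound on $|M|$ follow from (16) and (17). □

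### 4.3 The Main Theorem

**Theorem 4.1.** *There are constants $K_0$ and $C$, depending only on $\kappa$, such that under Assumptions 2.1 and 2.2 with $K\ge K_0$,*

$$\sup_{B\subset\mathbb R^p\text{ Borel}}E|P^*(T^*\in B)-P(T\in B)|\le Cr_n.$$

*Moreover, for every Borel function $\psi:\mathbb R^p\to\mathbb R$,*

$$E\sup_{y\in\mathbb R}|P^*(\psi(T^*)\le y)-P(\psi(T)\le y)|\le C\sqrt{r_n}.$$

*Proof.* In the sparse case, take $M_0$ and $M$ from Lemma 4.4. In the dense case, take $M_0=M=\{1,\dots,p\}$. The conclusion of Lemma 4.4 then holds as well, by Lemma 4.1 and the sign argument at the end of the last proof.

Lemma 4.2, applied to the set of vectors not supported on $M_0$, gives

$$P(\operatorname{supp}T_M^*\not\subset M_0)\le Cr_n.$$

On the event of Lemma 4.4, generate $T^*$ and $T_M^*$ from the same pilots and weights. Except with probability $Cn^{-20}$, the matrices $\hat\Sigma$ and $\Gamma^*$ formed on $M$ are positive definite. We can then take $\xi^*$ to be the restriction to $\hat M$ of the normal vector used for $T_M^*$.

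If $T_M^*$ is supported on $M_0\subset\hat M$, it also solves the problem restricted to $\hat M$. Hence $P(T^*\ne T_M^*)\le Cr_n$. We also have $P(T\ne T_M)\le C/n$. A second application of Lemma 4.2 proves the first claim.

For the second, let $y_i$ be the $i/N$ quantile of $\psi(T)$, for $1\le i<N$. Apply the first claim to the sets $\{\psi\le y_i\}$ and $\{\psi<y_i\}$. By monotonicity of distribution functions, the expected supremum is at most $1/N+CNr_n$. Take $N=\lceil r_n^{-1/2}\rceil$. □

**Remark 1.** Let $y^*$ be a bootstrap quantile of $\psi(T^*)$. If $r_n\to0$, the confidence set $\{b:\psi(\sqrt n(\hat\beta-b))\le y^*\}$ has asymptotic coverage at least nominal. The coverage is asymptotically exact if the largest atom of $\psi(T)$ tends to zero. The choice $\psi(u)=|u|$ gives the balls studied in Camponovo (2015).

**Remark 2.** In the sparse case with $r_n$ small, $r_n$ is the exact order of $|\hat\beta-\beta|$. The proof of Lemma 4.4 gives the upper bound. The lower bound follows from (15), (16) and $(\hat\Sigma T)_S=Z_S-\mu\sigma_S$. The bootstrap thus estimates probabilities at the rate at which the Lasso estimates $\beta$.

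## 5 Optimality of the Rate

The bias of the Lasso depends on the unknown law of the covariates. This limits the accuracy of every method, even one that knows $\beta$ and the law of the errors.

**Theorem 5.1.** *Let the sparse case of Assumption 2.2 hold with $K$ sufficiently large, and let $s\ell\le n/K$. There are two laws $P_0,P_1$ with coefficient vector $\beta$ that satisfy Assumption 2.1, and a half-space $B$, such that every estimator $\hat Q$ obeys*

$$\max_{i=0,1}E_i|\hat Q-P_i(T\in B)|\ge c\min(1,r_n).$$

*Proof.* Put $h=1/(4\sqrt n)$. Under $P_i$, let $x_t=\eta_t\tilde x_t$, where $\eta_t\sim\text{Bernoulli}(1/2+ih)$, $\tilde x_t\sim N(0,I_p)$ and $\epsilon_t\sim N(0,1)$ are independent. Assumption 2.1 holds.

The Kullback–Leibler divergence between the two samples is at most $4nh^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The maximal risk is therefore at least $|P_0(T\in B)-P_1(T\in B)|/4$.

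Let $\bar T$ be supported on $S$, with $\bar T_S=\hat\Sigma_{SS}^{-1}(Z_S-\mu\sigma_S)$. With probability at least $1-C/n$, the eigenvalues of $\hat\Sigma_{SS}$ lie in $[c,C]$, $|\bar T|\le CR$, and the residuals $\epsilon_t-x_t'\bar T/\sqrt n$ have mean square at most $C(1+r_n^2)$.

Given $(\eta_t,x_{t,S},\epsilon_t)_{t\le n}$, each coordinate of $Z-\hat\Sigma\bar T$ outside $S$ is then centred normal, with variance at most $C(1+r_n^2)$. Since $\ell(1+r_n^2)\le3\mu^2/K$, all these coordinates are smaller than $\mu$ in absolute value with probability at least $1-C/n$. The optimality conditions give $P_i(T\ne\bar T)\le C/n$.

Put $\theta=\sigma/\sqrt s$, $X=1/(\theta_S'\hat\Sigma_{SS}^{-1}\theta_S)$ and $N=\sum_t\eta_t$. We ignore the event $N<s$, which has probability at most $e^{-cn}$. Given $N$, the matrix $n\hat\Sigma_{SS}$ is standard Wishart, so $nX\sim\chi^2_{N-s+1}$ (Muirhead, 1982, Theorem 3.2.12). Given the covariates, $\theta'\bar T\sim N(-\mu\sqrt s/X,\ 1/X)$.

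Let $y_0=(n/2-s+1)/n$ and $B=\{u:\theta'u\le-\mu\sqrt s/y_0\}$. With $\Phi$ the standard normal distribution function,

$$P_i(\bar T\in B)=E_i\Psi(X),\qquad\Psi(y)=\Phi\Big(\frac{\mu\sqrt s\,(y_0-y)}{y_0\sqrt y}\Big).$$

The function $\Psi$ is decreasing.

Couple the two models so that $N_1-N_0$ is Binomial$(n,h)$ and $n(X_1-X_0)$ is conditionally $\chi^2_{N_1-N_0}$. Then $X_1\ge X_0$, and $P(X_1-X_0\ge h/2)\to1$. By the central limit theorem, $\sqrt n(X_0-y_0)$ is asymptotically centred normal with variance $1/4+2y_0$, uniformly over the permitted $s$. Since $n\ge K$ is large, the event

$$y_0-h/2\le X_0\le y_0-h/4,\qquad X_1\ge y_0$$

has probability at least $c$. Consequently,

$$E\Psi(X_0)-E\Psi(X_1)\ge c\{\Psi(y_0-h/4)-\Psi(y_0)\}\ge c\min(1,r_n).$$

The errors of order $1/n$ are negligible, because $r_n\ge n^{-1/2}$. □

## 6 Concluding Remarks

A suitably corrected pairs bootstrap estimates the law of the Lasso when $p$ exceeds $n$. At the usual penalty level it is consistent throughout the range $s\log(np)=o(n)$. Theorems 4.1 and 5.1 show that, in the sparse case with $s\log(np)/n$ small, the minimax error for estimating the probability of a prescribed Borel set has order $\min(1,\lambda_n\sqrt s/n)$.

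The high-dimensional result assumes more about the data than the fixed-dimensional theory does: sub-Gaussian tails, a correctly specified conditional mean, and a normal component in the error law. We do not know how far these conditions can be relaxed. We also make no claim for data-driven penalties, or for consistency of the conditional law in total variation.
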